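# Publishing Social Network Graphs under Differential Privacy with Near-Optimal Eigenvector Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Community detection and centrality analysis rely on the leading eigenvectors of a graph. Ahmed, Jin and Liu asked how well these eigenvectors can be preserved when the graph is published under edge differential privacy. Their error bound grows polynomially with the number of nodes $n$. So do later bounds, unless the eigenvectors are assumed to be incoherent.

We give a polynomial-time private mechanism that publishes one sparse synthetic graph. For every input of maximum degree $\Delta$, and simultaneously for all $k$ with $\lambda_k>0$, it preserves the top-$k$ eigenspace with error
$$\widetilde O\left(\frac{\sqrt\Delta}{\lambda_k}+\frac{\Delta}{\lambda_k(\lambda_k-\lambda_{k+1})}\right)$$
at any fixed privacy level $\epsilon$. The bound needs no incoherence, has no factor of $k$, and involves $n$ only through logarithms. When $\lambda_k$ is of order $\Delta$, a polylogarithmic eigengap suffices, although every private release has worst-case spectral norm error $\Omega(\sqrt\Delta)$. We also prove that both terms are necessary. This determines the minimax error on large graphs up to logarithmic factors for fixed $\epsilon$.

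## 1 Introduction

### 1.1 Background and Motivation

The links of a social network are useful to analysts and sensitive for its members. Many analyses, including spectral clustering and influence ranking, use the links only through the leading eigenvectors of the adjacency matrix. A network owner would therefore like to publish a substitute that keeps these eigenvectors and hides each individual link.

Two features of large networks matter here. Degrees are typically far smaller than the number of nodes, and a leading eigenvector may be concentrated on a small community. A good guarantee should benefit from the first feature and tolerate the second.

### 1.2 Problem Statement

Let $G$ be a simple undirected graph with $n\ge2$ nodes, $e(G)$ edges and maximum degree $\Delta$. Its adjacency matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_i$. Put
$$\gamma_k=\lambda_k-\lambda_{k+1},\qquad P_k=\sum_{i\le k}u_iu_i^\top .$$
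We want to publish a graph $\widehat G$ privately so that the corresponding projectors $\widehat P_k$ have small error
$$\mathcal E_k=\|\widehat P_k-P_k\| .$$
Here $\|\cdot\|$ is the spectral norm. We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the trace inner product. Individual eigenvectors are determined only when their eigenvalues are simple, and we treat them in Corollary 1.

### 1.3 Limitations of Prior Art

Ahmed, Jin and Liu [1] publish a random projection of $A$ plus Gaussian noise of scale $\sigma=\widetilde O(1/\epsilon)$. Their main accuracy result (Theorem 2 there) assumes $\gamma_k\ge2\sigma\sqrt{2n}$. It states that, with probability $1/2$, the squared error is at most
$$\frac{16\sigma^2n}{\gamma_k^2}+\frac{32}{\lambda_k^2}\sum_{i>k}\lambda_i^2 .$$
Since $\sum_i\lambda_i^2=2e(G)$, the second term makes this bound vacuous once $2e(G)\ge(k+1)\Delta^2$.

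The table lists later bounds for fixed $\epsilon$, omitting logarithms. The quantity $\chi_k=n\max_i(P_k)_{ii}\in[k,n]$ measures coherence.

| Method | Eigenspace error |
|---|---|
| Gaussian mechanism [2] | $\sqrt n/\gamma_k$ |
| d'Orsi and Novikov [3] | $\sqrt{\chi_k}/\gamma_k$ |
| Fan et al. [4], with the Davis–Kahan theorem [5] | $(n\Delta)^{1/4}/\gamma_k$ |
| **This paper (upper and lower bound)** | $\sqrt\Delta/\lambda_k+\Delta/(\lambda_k\gamma_k)$ |

A second spectral bound in [4] is also polynomial in $n$. Coherence is large whenever a leading eigenvector is localized: constant mass on $s$ nodes forces $\chi_k=\Omega(n/s)$.

There is also a barrier. Private release has spectral norm error $\Omega(\sqrt\Delta)$ in the worst case, by [4, Theorem 61] applied to graphs on $\Delta$ nodes. Thus no spectral norm guarantee followed by the Davis–Kahan theorem can give less than $\sqrt\Delta/\gamma_k$. Our bound is this quantity multiplied by $(\gamma_k+\sqrt\Delta)/\lambda_k$. For example, if $\lambda_k=\Theta(\Delta)$ and $\gamma_k=\sqrt\Delta$, the barrier is a constant, while our error is $\widetilde O(\Delta^{-1/2})$.

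### 1.4 Proposed Approach

We measure the graph twice. The first measurement gives a coarse graph of bounded degree. Its eigenvectors with eigenvalues at least $\theta$ span a subspace whose projector $\Pi$ has diagonal entries $O(\Delta/\theta^2)$. One edge therefore has little influence on $\Pi A\Pi$.

The second measurement estimates $\Pi A\Pi$ with error $\widetilde O(\Delta/\theta)$, whatever the rank of $\Pi$. This is the main technical step. We carry it out for all dyadic $\theta$ and publish a graph that agrees with every measurement. The resulting error matrix can have norm of order $\sqrt\Delta$, but it is much smaller between eigenvectors with large eigenvalues. Only this smaller part is divided by the eigengap.

### 1.5 Validation of Proposed Approach

We validate the mechanism by a lower bound against all private algorithms. We report no experiments. The mechanism solves semidefinite programs on dense matrices, so it is slower than that of [1], and its logarithmic factors are large.

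### 1.6 Key Contributions

First, we prove the eigenspace bound above for a single published graph and all $k$ at once (Theorems 1 and 2). Second, we show how to estimate the compression of a graph to any public subspace in polynomial time, with error governed by the degree and the diagonal of the projector (Lemma 5). Third, we prove a lower bound that matches in $\Delta$, $\lambda_k$ and $\gamma_k$ (Theorem 3).

## 2 Related Work

### 2.1 Differential Privacy

Differential privacy and the Laplace mechanism are due to Dwork et al. [6]. We use Mironov's Rényi accounting [7]. Blocki et al. [8] showed that Gaussian samples with a data-dependent covariance can be private.

Coherence-based bounds for private singular vectors were developed by Hardt and Roth [9, 10] and Hardt and Price [11], and sharpened in [3]. The bound of [3] can be smaller than ours on graphs with well-spread eigenvectors and a large gap. Ours needs neither property and is nearly optimal in the worst case.

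### 2.2 Differential Privacy in Social Networks

Eliáš, Kapralov, Kulkarni and Lee [12] release graph cuts by multiplicative weights, drawing Gaussian samples from the solution of a log-determinant regularized semidefinite program. Their method was developed further in [4, 13, 14]. Our innermost routine and its stability argument adapt theirs, with Rényi accounting as in [14]. We use the regularizer $\log\det(I+X)$, whose cost is absorbed by a shift of the spectrum. Geometric reduction of a residual appears in [13] for edge mass. We apply it to a covering cost and to the dimension of a subspace.

Learning a subspace and then measuring the matrix on it is an idea used in [9] and [4]. There the second measurement adds Gaussian noise, whose norm grows with the dimension of the subspace.

Perturbation bounds that improve on Davis–Kahan when the noise is small on the leading eigenvectors appear in O'Rourke, Vu and Wang [15] and Tran and Vu [16], with privacy applications in [17]. Our final step is an elementary bound of this type. Our lower bound uses the private Assouad method [18], and its first family extends the hidden stars of [4].

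## 3 Differentially Private Publication of a Graph by Subspace Refinement

This section describes the mechanism, states its guarantees and then proves them. Fix $0<\epsilon\le1$ and $0<\delta<1/2$. Set
$$\ell=\lceil2\log_2(n/\delta)\rceil\ge4,\qquad K=C_0\ell^5/\epsilon,$$
where $C_0$ is a sufficiently large absolute constant. All subroutines have access to $A$ and to the number $D$ computed in the first step.

**Algorithm 1: Publish$(A)$**

1. If $K>n$, output the empty graph. Otherwise let $D$ be $\Delta+K+\mathrm{Lap}(4/\epsilon)$ clipped to $[K,n]$, and let $L=\max\{K,\ e(G)+K+\mathrm{Lap}(4/\epsilon)\}$. Let $\mathcal G$ be the set of symmetric $X\in[0,1]^{n\times n}$ with zero diagonal, row sums at most $D$, and $\sum_{i<j}X_{ij}\le L$.
2. Put $\Pi_0=I$, $\tau_0=1$ and $Y_0=\mathrm{Compress}(\Pi_0,\tau_0)$. Let $A_0$ minimize $\|X-Y_0\|$ over $X\in\mathcal G$.
3. For each $\theta\in\{1,2,4,\dots\}$ with $\theta\le n$, let $\Pi_\theta$ be the spectral projector of $A_0$ for $[\theta,\infty)$. Put $\tau_\theta=\min\{1,D/\theta^2\}$ and $Y_\theta=\mathrm{Compress}(\Pi_\theta,\tau_\theta)$.
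4. Let $A_1$ minimize $\max_\theta\tau_\theta^{-1/2}\|\Pi_\theta X\Pi_\theta-Y_\theta\|$ over $X\in\mathcal G$. The maximum includes $\theta=0$.
5. Output the graph $\widehat G$ that contains each edge $\{i,j\}$ independently with probability $(A_1)_{ij}$.

For $\theta\ge1$ we have $\Pi_\theta\preceq A_0^2/\theta^2$, and $(A_0^2)_{ii}\le D$ because $A_0\in\mathcal G$. Hence, on every run,
$$(\Pi_\theta)_{ii}\le\tau_\theta\ \text{ for all } i,\qquad n^{-2}\le\tau_\theta\le1. \tag{1}$$

The next routine estimates $\Pi A\Pi$. It maintains an estimate $Y$ that is accurate orthogonally to the range of a projector $Q$, and it halves the rank of $Q$ in each round.

**Algorithm 2: Compress$(\Pi,\tau)$**

Start with $Y=0$ and $Q=I$. Repeat the following steps $\ell$ times, then return $Y$.

1. Put $a_i=Q\Pi e_i$ and $b_j=(I-Q/2)\Pi e_j$, where $e_1,\dots,e_n$ is the standard basis.
2. For each $\sigma=2^{-s}\sqrt\tau$ with $s$ an integer and $1\le2^s\le n^2$, let $J_\sigma=\{i:\sigma/2<|a_i|\le\sigma\}$. If $J_\sigma$ is nonempty, put $\mu_\sigma=4\sqrt{DK}/\sigma$ and compute
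$$(Y^{\sigma},F^{\sigma})=\mathrm{Peel}\big((a_i/\sigma)_{i\in J_\sigma},\ (b_j/\sqrt\tau)_{j\le n},\ \mu_\sigma\big).$$
3. Put $Z=\sqrt\tau\sum_\sigma\sigma Y^\sigma$. Replace $Y$ by $(I-Q)Y(I-Q)+Z+Z^\top$. Then replace $Q$ by the projector onto the sum of the subspaces $F^\sigma$.

By (1), all vectors passed to Peel have norm at most one, and $4K\le\mu_\sigma\le n^6$. We use these facts throughout.

Peel estimates $\sum_{i\in J,\,j\le n}A_{ij}a_ib_j^\top$ and reports a small subspace on which the estimate may be poor. Write $v\circ w=(vw^\top+wv^\top)/2$.

**Algorithm 3: Peel$((a_i)_{i\in J},(b_j)_{j\le n},\mu)$**

1. Let $\mathcal V\subset\mathbb R^{2n}$ consist of all $(a_i,0)$, all $(0,b_j)$, and the standard basis. Put $M_{ij}=(a_i,0)\circ(0,b_j)$ and $B_0=\sum_{i\in J,\,j\le n}A_{ij}M_{ij}$.
2. Put $\mathcal A_0=\{0\}\cup\{\pm M_{ij}\}$ and $m_0=D|J|$. For $s\ge1$, put $\mathcal A_s=\{0\}\cup\{vv^\top:v\in\mathcal V\}$ and $m_s=2^{1-s}m_0K/\mu$.
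3. For $s=0,\dots,\ell$, compute $W_s=\mathrm{Fit}(B_s,\mathcal A_s,m_s,\mu)$ and put $B_{s+1}=B_s-W_s-\mu I$.
4. Let $Y$ be twice the upper right $n\times n$ block of $W_0$. Let $\Gamma_1,\Gamma_2$ be the two diagonal blocks of $\Gamma=W_1+\dots+W_\ell$. Let $F\subseteq\mathbb R^n$ be spanned by the eigenvectors of $\Gamma_1$ and of $\Gamma_2$ with eigenvalues above $\mu$. Return $(Y,F)$.

The innermost routine uses the compact convex set
$$\mathcal X=\{X\succeq0:\ v^\top Xv\le1\text{ for all }v\in\mathcal V\}.$$

**Algorithm 4: Fit$(B,\mathcal A,m,\mu)$**

Let $T=\lfloor(\epsilon\mu/(100\ell^3))^2\rfloor$, and let $p_1$ be uniform on $\mathcal A$. For $t=1,\dots,T$:

1. Put $W^{(t)}=m\sum_{M\in\mathcal A}p_t(M)M$.
2. Let $X_t$ maximize $\langle B-W^{(t)}-\mu I,X\rangle+\mu\ln\det(I+X)$ over $\mathcal X$.
3. Draw $z_t\sim\mathcal N(0,I+X_t)$ and put $g_t(M)=z_t^\top Mz_t-\operatorname{tr}M$.
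4. Set $p_{t+1}(M)\propto p_t(M)\exp\big(g_t(M)/\sqrt{\ell T}\big)$.

Return $W=T^{-1}\sum_tW^{(t)}$.

### 3.1 Theoretical Analysis

#### 3.1.1 Theoretical Guarantee on Differential Privacy

**Definition.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
$$\Pr[\mathcal M(G)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(G')\in\mathcal O]+\delta$$
for every event $\mathcal O$ and all graphs $G,G'$ on the same nodes that differ in one edge.

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-differentially private on all graphs. It can be implemented in time polynomial in $n$ and $\log(1/\delta)$.

Running time is measured in real arithmetic, with exact sampling and eigendecomposition. No degree bound or spectral parameter has to be known in advance.

#### 3.1.2 Theoretical Guarantee on Eigenvector Approximation

**Theorem 2.** There is an absolute constant $C$ such that the following holds for every graph $G$, with
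$$\beta=C\ell^{11/2}\sqrt{\Delta/\epsilon}.$$
With probability at least $1-1/n$, the graph $\widehat G$ has maximum degree $O(\Delta+K)$, has $O(e(G)+K)$ edges, and satisfies
$$\mathcal E_k\le\frac{\beta}{\lambda_k}+\frac{\beta^2}{\lambda_k\gamma_k}$$
simultaneously for all $k<n$ with $\lambda_k>0$ and $\gamma_k>0$.

For the error measure of [1], this gives the following bound.

**Corollary 1.** Suppose $\lambda_k>0$ and $\gamma_*=\min_{i\le k}\gamma_i>0$. On the event of Theorem 2, the eigenvectors $\widehat u_i$ of $\widehat G$ can be signed so that
$$\max_{i\le k}|u_i-\widehat u_i|\le2\sqrt2\left(\frac\beta{\lambda_k}+\frac{\beta^2}{\lambda_k\gamma_*}\right).$$

*Proof.* Choose signs with $u_i^\top\widehat u_i\ge0$, and put $\mathcal E_0=0$. Then $|u_i-\widehat u_i|\le\sqrt2\|u_iu_i^\top-\widehat u_i\widehat u_i^\top\|\le\sqrt2(\mathcal E_i+\mathcal E_{i-1})$. ∎

If $\lambda_k=\Omega(\Delta)$, Theorem 2 reads $\mathcal E_k=\widetilde O\big(1/\sqrt{\epsilon\Delta}+1/(\epsilon\gamma_k)\big)$. In this case the gap requirement of order $\sqrt n/\epsilon$ in [1] drops to $\widetilde O(1/\epsilon)$.

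#### 3.1.3 Proof of Theorem 1

The output depends on $A$ only through $D$, $L$ and the samples $z_t$. Fix two neighboring graphs, the values $D,L$, and all samples before a given step of Fit. This fixes $\mathcal V$, $\mu$, $T$ and the current and earlier matrices $W_s$ and $W^{(t)}$. The linear parts of the two objectives then differ by a matrix $H$ that is a sum of at most two terms $\pm M_{ij}$.

**Lemma 1.** Let $X,X'$ be the two maximizers. Put $\Sigma=I+X$, $\Sigma'=I+X'$ and $R=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I$. Then $\|R\|_F\le8/\mu$.

*Proof.* Adding the two first-order optimality conditions gives
$$\mu\langle\Sigma^{-1}-\Sigma'^{-1},\Sigma'-\Sigma\rangle\le|\langle H,\Sigma'-\Sigma\rangle|\le\|\Sigma^{1/2}H\Sigma^{1/2}\|_F\|R\|_F .$$
Each $v\in\mathcal V$ has $|\Sigma^{1/2}v|^2\le2$, so the right side is at most $4\|R\|_F$. If $r_i$ are the eigenvalues of $R$, the left side equals
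$$\mu\sum_i\frac{r_i^2}{1+r_i}\ge\frac{\mu\|R\|_F^2}{1+\|R\|_F}.$$
Since $\mu\ge8$, the claim follows. ∎

**Lemma 2.** If $\alpha\ge2$ and $\alpha\|R\|_F\le1/2$, the Rényi divergence of order $\alpha$ satisfies
$$\mathrm D_\alpha\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)\le\alpha\|R\|_F^2 .$$

*Proof.* After simultaneous diagonalization, Gaussian integration shows that the divergence equals
$$\frac1{2(\alpha-1)}\sum_i\big[\alpha\ln(1+r_i)-\ln(1+\alpha r_i)\big].$$
For $|x|\le1/2$ we have $x-x^2\le\ln(1+x)\le x$. So each bracket is at most $\alpha^2r_i^2$. ∎

We use two facts from [7]. Bounds on $\mathrm D_\alpha$ add under adaptive composition. A total bound $\rho$ implies $\big(\rho+\frac{\ln(1/\delta')}{\alpha-1},\delta'\big)$-differential privacy for every $\delta'\in(0,1)$.

Take $\alpha=4\ell/\epsilon$. Then $8\alpha/\mu\le1/2$ because $\mu\ge4K$. By the two lemmas, one call to Fit costs at most
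$$64\alpha T/\mu^2\le0.0064\,\alpha\epsilon^2/\ell^6 .$$
There are at most $\ell$ calls to Compress. Each has $\ell$ rounds, each round calls Peel at most $\ell$ times, and each Peel calls Fit $\ell+1$ times. Hence there are at most $2\ell^4$ calls to Fit, with total cost at most $\epsilon/6$.

Since $\ln(2/\delta)/(\alpha-1)\le\epsilon/3$, the samples are jointly $(\epsilon/2,\delta/2)$-private. Both $\Delta$ and $e(G)$ have sensitivity one, so $D$ and $L$ cost $\epsilon/4$ each. Algorithm 1 is therefore $(\epsilon,\delta/2)$-private.

For the running time, note that $T\le n^{12}$ and $2\ell^4\le K\le n$. The set $\mathcal X$ contains the Frobenius ball of radius $1/2$ about $I/2$, and its members have trace at most $2n$. The objective in Fit is thus strongly concave with modulus at least $(2n+1)^{-2}$.

For any fixed $c$, the ellipsoid method finds in polynomial time a feasible point within Frobenius distance $\delta n^{-c}$ of $X_t$. All covariances dominate $I$, so by Pinsker's inequality this changes the law of one sample by $O(\delta n^{-c})$ in total variation. For large $c$, the law of the whole run changes by at most $\delta/(8n)$. The unused $\delta/2$ covers this change, as does the failure probability in Theorem 2. The convex programs for $A_0$ and $A_1$ are postprocessing, and solving them to additive accuracy one affects only constants. ∎

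#### 3.1.4 Proof of Theorem 2

If $K>n$, the size bounds are trivial. Otherwise, outside an event of probability at most $n^{-10}$, both Laplace variables have magnitude at most $K$. We condition on this, so that
$$A\in\mathcal G,\qquad \Delta\le D\le\Delta+2K,\qquad L\le e(G)+2K .$$

We analyze the routines from the inside out. For symmetric $B$, define the convex function $f(B)=\max_{X\in\mathcal X}\langle B,X\rangle$. The matrix $I/2$ is strictly feasible, so semidefinite duality gives
$$f(B)=\min\Big\{\sum_{v\in\mathcal V}c_v:\ c\ge0,\ B\preceq\sum_{v\in\mathcal V}c_vvv^\top\Big\}. \tag{2}$$
Also $B\preceq f(B)I$, because $xx^\top\in\mathcal X$ for every unit vector $x$.

**Lemma 3.** Consider a call to Fit, conditionally on the preceding history. Suppose $B\preceq W^*$ for some $W^*\in m\cdot\operatorname{conv}(\mathcal A)$. With probability at least $1-n^{-10}$,
$$f(B-W-\mu I)\le mK/\mu .$$

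*Proof.* On $\mathcal X$ we have $0\le\ln\det(I+X)\le\operatorname{tr}X$. Therefore
$$\begin{aligned}f(B-W^{(t)}-\mu I)&\le\langle B-W^{(t)}-\mu I,X_t\rangle+\mu\ln\det(I+X_t)\\&\le\langle B-W^{(t)},X_t\rangle\le\langle W^*-W^{(t)},X_t\rangle .\end{aligned}$$
Put $\bar M_t=\sum_Mp_t(M)M$. Convexity of $f$ gives
$$f(B-W-\mu I)\le\frac mT\max_{M\in\mathcal A}\sum_{t}\langle M-\bar M_t,X_t\rangle . \tag{3}$$

The function $g_t(M)$ is linear in $M$ and has conditional mean $\langle M,X_t\rangle$. For $v\in\mathcal V$, the variable $v^\top z_t$ is conditionally a centered Gaussian of variance at most $2$. Every nonzero $M\in\mathcal A$ has the form $\pm v\circ w$ with $v,w\in\mathcal V$. Thus $g_t(M)$ has conditional subexponential norm $O(1)$, and by convexity so does $g_t(\bar M_t)$.

Bernstein's inequality for such martingale differences [19, Theorem 2.19] bounds a sum of $T$ of them by $O(\sqrt{Tx}+x)$, with probability at least $1-2e^{-x}$. Both $|\mathcal A|$ and $T$ are at most $n^{12}$. So with probability at least $1-n^{-10}$, for all $M\in\mathcal A$,
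$$\max_t|g_t(M)|=O(\ell),\qquad\sum_t\big[\langle M-\bar M_t,X_t\rangle-g_t(M-\bar M_t)\big]=O(\sqrt{\ell T}+\ell).$$

Exponential weights with step $\kappa$ and gains in $[-b,b]$ has regret at most $\kappa^{-1}\ln|\mathcal A|+\kappa Tb^2/2$ on every sequence [20, Theorem 2.2]. Taking $\kappa=1/\sqrt{\ell T}$ and $b=O(\ell)$ gives
$$\max_M\sum_tg_t(M-\bar M_t)\le O(\ell^{3/2}\sqrt T).$$
Hence (3) is at most $O(m\ell^{3/2}/\sqrt T)=O(m\ell^{9/2}/(\epsilon\mu))$. The implied constants do not depend on $C_0$, so this is at most $mK/\mu$ for large $C_0$. ∎

There are at most $n$ calls to Fit. From now on, assume that the conclusion of Lemma 3 holds in every call where its hypothesis does. This fails with probability at most $n^{-9}$.

**Lemma 4.** Let $S=\sum_{i\in J,\,j\le n}A_{ij}a_ib_j^\top$. The output of Peel satisfies $\dim F\le2D|J|K/\mu^2$, and
$$|x^\top(S-Y)y|\le4\ell\mu\quad\text{for all unit vectors }x,y\perp F .$$

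*Proof.* The coefficients $A_{ij}$ in $B_0$ sum to at most $D|J|=m_0$. So Lemma 3 applies with $W^*=B_0$ and gives $f(B_1)\le m_1$.

Suppose $f(B_s)\le m_s$ for some $s\ge1$. By (2), the next call satisfies the hypothesis of Lemma 3. Hence $f(B_{s+1})\le m_sK/\mu\le m_{s+1}$. By induction, $f(B_{\ell+1})\le2^{-\ell}n^2\le\mu$, and therefore
$$B_0-W_0\preceq(\ell+2)\mu I+\Gamma . \tag{4}$$

We have $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le\sum_{s\ge1}m_s\le2m_0K/\mu$. The bound $\dim F\le\operatorname{tr}\Gamma/\mu$ proves the first claim.

Now evaluate (4) at the vector $(x,y)$. The left side is $x^\top(S-Y)y$. The right side is at most
$$2(\ell+2)\mu+2x^\top\Gamma_1x+2y^\top\Gamma_2y\le(2\ell+8)\mu\le4\ell\mu .$$
Replacing $x$ by $-x$ completes the proof. ∎

**Lemma 5.** Put $\eta=34\ell^3\sqrt{DK}$. Let $\Pi$ be an orthogonal projector with diagonal entries at most $\tau\in[n^{-2},1]$. The output $Y$ of Compress$(\Pi,\tau)$ satisfies
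$$\|\Pi A\Pi-Y\|\le\eta\sqrt\tau .$$

*Proof.* Consider one round, which takes $(Y,Q)$ to $(Y',Q')$. By Lemma 4,
$$\operatorname{rank}Q'\le\sum_\sigma\frac{2D|J_\sigma|K}{\mu_\sigma^2}=\frac18\sum_\sigma|J_\sigma|\sigma^2\le\frac12\sum_i|a_i|^2=\frac12\|Q\Pi\|_F^2\le\frac12\operatorname{rank}Q .$$
Thus $Q=0$ after $\ell$ rounds.

Put $\bar A=\Pi A\Pi$ and
$$S=\sum_{i,j}A_{ij}a_ib_j^\top=Q\bar A(I-Q/2).$$
An index $i$ that lies in no $J_\sigma$ has $|a_i|\le\sqrt\tau/n^2$. All such indices together contribute a matrix of norm at most $\sqrt\tau$ to $S$. On vectors orthogonal to $F^\sigma$, Lemma 4 shows that $\sigma\sqrt\tau\,Y^\sigma$ approximates the contribution of $J_\sigma$ within
$$\sigma\sqrt\tau\cdot4\ell\mu_\sigma=16\ell\sqrt{DK\tau}.$$
Summing over at most $\ell$ values of $\sigma$ gives
$$\|(I-Q')(S-Z)(I-Q')\|\le17\ell^2\sqrt{DK\tau}.$$

Since $S+S^\top=\bar A-(I-Q)\bar A(I-Q)$, we have
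$$\bar A-Y'=(I-Q)(\bar A-Y)(I-Q)+(S-Z)+(S-Z)^\top .$$
So the quantity $\|(I-Q)(\bar A-Y)(I-Q)\|$ grows by at most $34\ell^2\sqrt{DK\tau}$ per round. It starts at zero and ends at $\|\bar A-Y\|$. ∎

Let $\widehat A$ be the adjacency matrix of $\widehat G$, and put $E=\widehat A-A$.

**Lemma 6.** Except with probability $n^{-9}$, the graph $\widehat G$ has maximum degree at most $2D$ and at most $2L$ edges, and
$$\|A-A_0\|,\ \|\widehat A-A_0\|,\ \|E\|\le3\eta,\qquad\|\Pi_\theta E\Pi_\theta\|\le3\eta^2/\theta\quad(\theta\ge1). \tag{5}$$

*Proof.* The size bounds follow from Chernoff's inequality, since $D,L\ge K$. By Lemma 5 and $A\in\mathcal G$, both minimization problems in Algorithm 1 have value at most $\eta$.

Fix $\theta$, and write $\tau=\tau_\theta$ and $\pi_i=\Pi_\theta e_i$. The matrix $\Pi_\theta(\widehat A-A_1)\Pi_\theta$ is the sum over $i<j$ of the independent centered matrices
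$$(\widehat A-A_1)_{ij}\,(\pi_i\pi_j^\top+\pi_j\pi_i^\top).$$
By (1), each has norm at most $2\tau$. Moreover,
$$(\pi_i\pi_j^\top+\pi_j\pi_i^\top)^2\preceq2\tau(\pi_i\pi_i^\top+\pi_j\pi_j^\top),$$
so their second moments sum to at most $2\tau D\,\Pi_\theta$ in the semidefinite order.

For summands of norm at most $b$ and total second moment of norm at most $v$, the matrix Bernstein inequality [21] bounds the probability that the sum has norm at least $x$ by $2n\exp(-x^2/(2v+2bx/3))$. Hence, with the required probability and for all $\theta$,
$$\|\Pi_\theta(\widehat A-A_1)\Pi_\theta\|=O(\sqrt{\tau D\ell}+\tau\ell)\le\eta\sqrt\tau .$$
The triangle inequality now gives (5), using $\sqrt{\tau_\theta}\le\sqrt D/\theta\le\eta/\theta$. ∎

We also need the following form of the Davis–Kahan theorem [5].

**Lemma 7.** Let $M,M'$ be symmetric. Let the columns of $U$ be orthonormal eigenvectors of $M$ with eigenvalues at least $a$. Let the columns of $V$ be orthonormal eigenvectors of $M'$ with eigenvalues at most $b<a$. Then
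$$\|V^\top U\|\le\frac{\|V^\top(M-M')U\|}{a-b}.$$

*Proof.* Write $MU=U\Lambda$, $M'V=V\Lambda'$ and $X=V^\top U$. Then $V^\top(M-M')U=X\Lambda-\Lambda'X$. For a top pair of left and right singular vectors $x,y$ of $X$,
$$x^\top(X\Lambda-\Lambda'X)y=\|X\|\,(y^\top\Lambda y-x^\top\Lambda'x)\ge(a-b)\|X\| .\qquad∎$$

**Completion of the proof.** Fix $k$, and write $\lambda=\lambda_k$ and $\gamma=\gamma_k$. We always have $\mathcal E_k\le1$. If $\Delta<K$, which includes the case $K>n$, then $\beta\ge\sqrt{\Delta K}\ge\Delta\ge\lambda$ and the error bound is trivial. Otherwise $D\le3\Delta$, so $\eta=O(\ell^{11/2}\sqrt{\Delta/\epsilon})$. It then suffices to deduce from (5) that
$$\mathcal E_k\le\frac{6\eta}\lambda+\frac{2\zeta}{\gamma},\qquad\text{where }\zeta=\frac{96\eta^2}\lambda . \tag{6}$$
We may assume $\lambda\ge6\eta$ and $\zeta\le\gamma/2$.

Choose a dyadic $\theta\in(\lambda/8,\lambda/4]$ and put $\Pi=\Pi_\theta$. Let $\mathcal H$ and $\widehat{\mathcal H}$ be the spans of the eigenvectors of $A$ and $\widehat A$, respectively, with eigenvalues at least $\lambda/2$. The eigenvalues of $A_0$ on the range of $I-\Pi$ are below $\lambda/4$. By Lemma 7 and (5), every unit vector $x\in\mathcal H\cup\widehat{\mathcal H}$ satisfies $|(I-\Pi)x|\le12\eta/\lambda$.

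Decompose $E=\Pi E\Pi+(I-\Pi)E+\Pi E(I-\Pi)$. For unit vectors $x,y\in\mathcal H\cup\widehat{\mathcal H}$, we obtain
$$|x^\top Ey|\le\frac{24\eta^2}\lambda+2\cdot3\eta\cdot\frac{12\eta}\lambda=\zeta . \tag{7}$$

Let $U=(u_1,\dots,u_k)$. Split the eigenvectors of $\widehat A$ with index above $k$ into two matrices. The matrix $V_1$ holds those with eigenvalue below $\lambda/2$, and $V_2$ holds the rest. Lemma 7 gives $\|V_1^\top U\|\le6\eta/\lambda$.

If $V_2$ is nonempty, the top $k+1$ eigenvectors of $\widehat A$ lie in $\widehat{\mathcal H}$. The Courant–Fischer theorem and (7) then give $\lambda_{k+1}\ge\lambda_{k+1}(\widehat A)-\zeta$. Hence $\lambda_{k+1}(\widehat A)\le\lambda-\gamma/2$. By Lemma 7 and (7), $\|V_2^\top U\|\le2\zeta/\gamma$.

Finally, $P_k$ and $\widehat P_k$ have equal rank, so
$$\mathcal E_k=\|(I-\widehat P_k)U\|\le\|V_1^\top U\|+\|V_2^\top U\| .$$
This proves (6). The events used do not depend on $k$, and their failure probabilities sum to less than $1/n$. ∎

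## 4 Optimality Results

We now show that neither term of Theorem 2 can be removed, even by an inefficient algorithm that knows all the parameters and handles only one value of $k$.

**Theorem 3.** There are absolute constants $C,c>0$ with the following property. Let $0<\epsilon\le1$ and $\delta\le\epsilon/100$. Let $k,\Delta$ be positive integers, and suppose
$$C\sqrt{\Delta/\epsilon}\le\lambda\le\Delta/C,\qquad0<\gamma\le\lambda,\qquad n\ge\Delta^3+k(\Delta+1).$$
For every $(\epsilon,\delta)$-differentially private algorithm that outputs a matrix $\widehat P$, there is an $n$-node graph with maximum degree at most $\Delta$, $\lambda_k\ge\lambda$ and $\gamma_k\ge\gamma$ on which, with probability at least $1/20$,
$$\|\widehat P-P_k\|\ge c\min\left\{1,\ \frac1{\sqrt\epsilon}\left(\frac{\sqrt\Delta}\lambda+\frac\Delta{\lambda\gamma}\right)\right\}.$$

### 4.1 Hard Instances

Put $q=\lfloor1/\epsilon\rfloor$ and $d=\lfloor\Delta/8\rfloor$. Let $s$ be the least multiple of $q$ for which $\omega=\sqrt{sd}$ is at least $4\lambda$. For large $C$, the hypotheses give
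$$d\ge\Delta/16,\qquad100q\le s\le d,\qquad4\lambda\le\omega\le6\lambda .$$
Put $\xi=\sqrt{qd/s}=d\sqrt q/\omega$, and note that $1\le\xi\le\omega/100$.

Each instance has a *center*, which is a complete bipartite graph $K_{s,b}$ with sides $S$ and $S'$ of sizes $s$ and $b$. Split $S$ into groups of size $q$, and give each group $d$ *slots*. There are $N=sd/q$ slots in total.

Each slot has two disjoint copies of a *gadget*, labeled $+$ and $-$. For $z\in\{\pm1\}^N$, the graph $G_z$ joins copy $z_j$ of slot $j$ to its group by $q$ edges. The other copy stays detached. We use two families.

- **Family I.** The gadget is one node, joined to every node of the group. We take $b=d$.
- **Family II.** The gadget is $K_{s,d}$. A fixed set of $q$ nodes on its side of size $s$ is matched to the group. We take the least $b$ with $\sqrt{sb}\ge\omega+2\gamma+6\xi$.

Let $\omega'$ be the top eigenvalue of the gadget, and put $g=\sqrt{sb}-\omega'$. Let $p$ be the entry of the gadget's unit Perron vector at an attachment node.

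In Family I, $\omega'=0$, $p=1$ and $g=\omega$. In Family II, $\omega'=\omega$ and $p=1/\sqrt{2s}$. For $b\ge d$, increasing $b$ by one increases $\sqrt{sb}$ by at most $1/2$. So in Family II,
$$2\gamma+6\xi\le g\le2\gamma+7\xi\le\omega .$$
In both families $b\le4d$, all degrees are at most $5d<\Delta$, and there are at most $5d+4d^3\le\Delta^3$ nodes.

Let $\phi_0$ be the unit Perron vector of the center, and let $\phi_{j,\pm}$ be those of the gadgets. Extend them all by zeros.

### 4.2 Spectral Analysis

**Lemma 8.** In both families, $G_z$ has $\lambda_1\ge\lambda$ and $\lambda_1-\lambda_2\ge\gamma$. Its nonnegative unit top eigenvector $u$ vanishes on detached gadgets and satisfies
$$u^\top\phi_0\ge\frac1{\sqrt2},\qquad u^\top\phi_{j,z_j}\ge\frac{qp}{3g\sqrt s}\quad\text{for all }j .$$

*Proof.* We first show that, for some $0\le h\le g/2$,
$$A\preceq g\,\phi_0\phi_0^\top+(\omega'+h)I . \tag{8}$$
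Let $H$ be the adjacency matrix of the joining edges.

In Family I these edges form disjoint copies of $K_{q,d}$. So (8) holds with $h=\|H\|=\sqrt{qd}\le\omega/10$.

In Family II they form disjoint stars with $d$ leaves, so $\|H\|=\sqrt d\le\omega/10$. Let $\Phi$ project onto the span of $\phi_0$ and all $\phi_{j,\pm}$. In this basis, the only nonzero entries of $\Phi H\Phi$ are $\phi_0^\top H\phi_{j,z_j}=q/(2s)$ and their transposes. Hence $\|\Phi H\Phi\|=\sqrt N\,q/(2s)=\xi/2$. For any $x$, with $x_1=\Phi x$ and $x_2=x-x_1$,
$$\begin{aligned}x^\top Hx&\le\tfrac\xi2|x_1|^2+2\sqrt d\,|x_1||x_2|+\sqrt d\,|x_2|^2\\&\le\Big(\tfrac\xi2+\tfrac{2d}\omega\Big)|x_1|^2+\Big(\tfrac\omega2+\sqrt d\Big)|x_2|^2\le3\xi|x_1|^2+\omega|x_2|^2 .\end{aligned}$$
Also $A-H\preceq g\phi_0\phi_0^\top+\omega\Phi$. Adding the two bounds gives (8) with $h=3\xi$.

In both families $\lambda_1\ge\phi_0^\top A\phi_0=\omega'+g\ge\lambda$. Together with (8), this gives
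$$\lambda_1-\lambda_2\ge g-h\ge\gamma,\qquad\lambda_1-\omega'\le\tfrac32g,\qquad(u^\top\phi_0)^2\ge1-\frac hg\ge\frac12 .$$
Since $\lambda_1>\omega'$, the vector $u$ vanishes on detached gadgets.

By symmetry, $u$ has a constant value $u_S$ on $S$ and a constant value $u_{S'}$ on $S'$. From $\lambda_1u_{S'}=su_S$ and $\lambda_1\ge\sqrt{sb}$ we get $\sqrt b\,u_{S'}\le\sqrt s\,u_S$. Therefore
$$\frac1{\sqrt2}\le u^\top\phi_0=\frac{\sqrt s\,u_S+\sqrt b\,u_{S'}}{\sqrt2}\le\sqrt{2s}\,u_S ,$$
so $u_S\ge1/(2\sqrt s)$. Taking the inner product of $Au=\lambda_1u$ with $\phi_{j,z_j}$ gives
$$(\lambda_1-\omega')\,u^\top\phi_{j,z_j}=qp\,u_S .$$
The last claim follows. ∎

### 4.3 Proof of Theorem 3

Add $k-1$ disjoint copies of $K_{\Delta+1}$ to $G_z$, and pad with isolated nodes. Each clique contributes the eigenvalue $\Delta$ once, and its other eigenvalues equal $-1$. By Lemma 8, the resulting graph satisfies the spectral conditions of the theorem, and $P_k\phi_0=(u^\top\phi_0)u$.

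The vectors $\psi_j=(\phi_{j,+}-\phi_{j,-})/\sqrt2$ are orthonormal, and Lemma 8 gives
$$z_j\,\psi_j^\top P_k\phi_0\ge r:=\frac{qp}{6g\sqrt s}.$$
Guess $z_j$ by the sign of $\psi_j^\top\widehat P\phi_0$, choosing $+$ at zero. Each wrong guess contributes at least $r^2$ to $|(\widehat P-P_k)\phi_0|^2$.

Flipping $z_j$ changes $2q$ edges. By group privacy, the guesses on two such inputs satisfy the privacy inequality with factor $e^2$ and additive term $2qe^2\delta<0.15$. Their error probabilities $w_+,w_-$ therefore satisfy $1-w_\pm\le e^2w_\mp+0.15$. Adding these two inequalities gives
$$\frac{w_++w_-}2\ge\frac{0.85}{1+e^2}>\frac1{10}.$$

For uniform $z$, the expected fraction of wrong guesses is thus at least $1/10$. So for some fixed $z$, at least $N/20$ guesses are wrong with probability at least $1/20$. On this event,
$$\|\widehat P-P_k\|\ge r\sqrt{N/20}=\frac{p\sqrt{qd}}{6\sqrt{20}\,g}.$$

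In Family I, this is $\Omega(\sqrt{\Delta/\epsilon}/\lambda)$. In Family II, it is
$$\Omega\left(\frac{\xi}{\gamma+\xi}\right)=\Omega\left(\min\left\{1,\frac{\Delta}{\sqrt\epsilon\,\lambda\gamma}\right\}\right).$$
Choosing the family with the larger bound proves the theorem. ∎

## 5 Conclusion

One sparse graph, published privately in polynomial time, preserves every leading eigenspace with error $\widetilde O\big(\sqrt\Delta/\lambda_k+\Delta/(\lambda_k\gamma_k)\big)$ for fixed $\epsilon$. This removes the polynomial dependence on $n$ and the spectral tail term from the bound of [1], without an incoherence assumption.

In the range of Theorem 3, the rate is optimal up to powers of $\log(n/\delta)$ for fixed $\epsilon$. The first term is also optimal in $\epsilon$. For the second term, a factor $\epsilon^{-1/2}$ separates our upper and lower bounds. We leave open closing this gap and reaching the same accuracy in nearly linear time.

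## References

[1] F. Ahmed, R. Jin, A. X. Liu. A random matrix approach to differential privacy and structure preserved social network graph publishing. arXiv:1307.0475, 2013.

[2] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. STOC, 2014.

[3] T. d'Orsi, G. Novikov. Tight differentially private PCA via matrix coherence. arXiv:2510.26679, 2025.

[4] C. Fan, J. Liu, P. Peng, H. Xu, Z. Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846, 2026.

[5] C. Davis, W. M. Kahan. The rotation of eigenvectors by a perturbation. III. SIAM J. Numer. Anal., 1970.

[6] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[7] I. Mironov. Rényi differential privacy. CSF, 2017.

[8] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS, 2012.

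[9] M. Hardt, A. Roth. Beating randomized response on incoherent matrices. STOC, 2012.

[10] M. Hardt, A. Roth. Beyond worst-case analysis in private singular vector computation. STOC, 2013.

[11] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NIPS, 2014.

[12] M. Eliáš, M. Kapralov, J. Kulkarni, Y. T. Lee. Differentially private release of synthetic graphs. SODA, 2020.

[13] M. Eliáš, G. Kamath, J. Kulkarni, G. Z. Li, J. Liu, S. Mahabadi, P. Peng, J. Tarnawski, H. Xu, Z. Zou. Polynomial-time differentially private synthetic graph release with nearly-linear additive error. arXiv:2611.06670, 2026.

[14] C. Liu, B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538, 2026.

[15] S. O'Rourke, V. Vu, K. Wang. Random perturbation of low rank matrices: improving classical bounds. Linear Algebra Appl., 2018.

[16] P. Tran, V. Vu. Davis–Kahan theorem under a moderate gap condition. arXiv:2510.22393, 2025.

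[17] P. Tran, N. K. Vishnoi, V. H. Vu. Spectral perturbation bounds for low-rank approximation with applications to privacy. arXiv:2510.25670, 2025.

[18] J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.

[19] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint.* Cambridge University Press, 2019.

[20] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
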